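\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Anti-Concentration and Gaussian Approximation of Maxima\\
from Low-Dimensional Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
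\maketitle

\begin{abstract}
The maximum of $d$ standard normal variables has a density of order at most
$\sqrt{\log d}$ if they are jointly Gaussian, but can have a density of order
$d$ if their copula is unrestricted. We show that the transition between these
regimes is decided by margins of poly-logarithmic dimension. If the
$k$-dimensional margins of a copula are Gaussian, with an arbitrary correlation
matrix and $k\gtrsim \log^{14}(d)\log^6(e/\eta)$, then the copula and its first
partial derivatives are within $\eta$ of their Gaussian counterparts.
Consequently Nazarov's inequality holds for such vectors, for every window
width and with the same leading constant. When $k=o(\log d)$, the density of the
maximum can still be $d^{1-o(1)}$. Our second main result allows the margins to
be only approximately Gaussian: bounds on cumulants, with no further structure,
imply a central limit theorem over rectangles with poly-logarithmic dependence
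on $d$. In particular, the classical Statulevi\v{c}ius condition for univariate
projections suffices. We apply this to simultaneous inference under dependent
sampling designs.
\end{abstract}

\noindent\textbf{Keywords}: Anti-concentration; copulas; Nazarov's inequality;
high-dimensional central limit theorem; method of cumulants; limited
independence.

\medskip
\noindent\textbf{MSC}: Primary 60E15, 60F05; Secondary 62H05, 62E17.

\tableofcontents

\section{Introduction}

Inference based on a maximum statistic usually has two ingredients: a Gaussian
approximation, and a bound on the probability that the maximum falls in a short
interval \citep{cck2013}. The standard bound is due to \citet{nazarov2003}; see
\citet[Theorem~1]{cck2017}. It states that if $Z$ is a Gaussian vector in
$\R^d$ whose coordinates have variances at least $\sigma^2>0$, then
\begin{equation}\label{eq:nazarov}
\P(Z\le x+\varepsilon)-\P(Z\le x)
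\le \frac{\varepsilon}{\sigma}\Bigl(\sqrt{2\log d}+2\Bigr)
\qquad\text{for all }x\in\R^d,\ \varepsilon\ge0 .
\end{equation}
Refinements and variants have been given by \citet{kozbur2021},
\citet{giessing2023} and \citet{vijaykumar2026}, among others, all for jointly
Gaussian vectors.

\citet{cmu2025} showed that Gaussian marginal laws are not enough. Under the
least favorable copula, the factor $\sqrt{\log d}$ in \eqref{eq:nazarov} becomes
$d$. They recovered the Gaussian rate by assuming that the diagonal section of
the copula is convex. Like joint Gaussianity, that assumption concerns all $d$
coordinates at once. This leaves open the whole range between marginal and joint
Gaussianity. If every $k$ of the coordinates are jointly Gaussian, how large
must $k$ be for \eqref{eq:nazarov} to hold?

General results suggest a large answer. \citet{linial1990} proved that the
probabilities of $k$-fold intersections of $d$ events determine the probability
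of their union approximately only when $k$ is at least of order $\sqrt d$. Much
smaller $k$ is known to suffice when the reference law is a product measure,
both for rectangles \citep{even1998} and for unions of subcubes
\citep{bazzi2009,razborov2009}. For correlated Gaussian vectors,
\citet{ksv2026}, improving on \citet{gopalan2010}, showed that about $d^3$
moments determine orthant probabilities to constant accuracy. Monomials of that
degree can involve every coordinate. Moreover, no finite number of moments can
imply \eqref{eq:nazarov}: already for $d=1$, Gaussian quadrature gives a law
with $k$ normal moments and an atom of mass at least $1/k$.

Our first main result, Theorem~\ref{thm:local} in Section~\ref{sec:local},
shows that poly-logarithmic $k$ suffices for every correlation matrix. The
$k$-dimensional margins determine the copula and its partial derivatives with an
error that decays exponentially in a power of $k$. They therefore determine the
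law of the maximum in total variation, whatever the univariate margins, and
\eqref{eq:nazarov} carries over with a bound that is still proportional to
$\varepsilon$. Theorem~\ref{thm:lower} shows that the poly-logarithmic scale is
correct: for $k=o(\log d)$, the linear growth found by \citet{cmu2025} persists
up to a factor $d^{o(1)}$.

In applications, low-dimensional margins are usually only close to Gaussian.
Section~\ref{sec:cumulants} measures closeness by cumulants. For a single random
variable, cumulant bounds give a quantitative central limit theorem without any
reference to how the variable was generated \citep{saulis1991,doring2022}, and
there are extensions to fixed dimension \citep{meliot2022}. Central limit
theorems with poly-logarithmic dependence on $d$ instead use some structure,
such as independent summands \citep{cck2013,cckk2026}, mixing or physical
dependence \citep{chang2024}, or a Stein kernel or exchangeable pair
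\citep{fang2021}. Our second main result, Theorem~\ref{thm:cumulants}, shows
that cumulant bounds alone are sufficient in high dimensions too. To our
knowledge it is the first theorem of this kind. We do not claim that the
exponents in either main result are sharp.

Section~\ref{sec:application} gives an application to survey sampling. The
proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists
some open questions.

\subsection{Notation}

We write $[d]=\{1,\dots,d\}$ and assume $d\ge2$. Inequalities between vectors
hold coordinatewise, and $x+\varepsilon$ adds the scalar $\varepsilon$ to each
coordinate of $x$. The Euclidean, sum and maximum norms are $|x|$, $|x|_1$ and
$|x|_\infty$, while $\|\cdot\|_r$ is the $L^r$ norm of a random variable. A
rectangle is a product of intervals. The standard normal distribution function
and density are $\Phi$ and $\phi$. A random vector is \emph{standardized} if its
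coordinates have mean zero and variance one. Gaussian vectors may be singular.
The letters $K$, $K_1$, $K_2$ and $c$ denote positive universal constants, and
$K$ may change from line to line.

For random vectors $X$ and $Z$ of the same dimension, $X\sim_k Z$ means that
$(X_j)_{j\in J}$ and $(Z_j)_{j\in J}$ have the same law whenever $|J|\le k$.

\subsection{Preliminary results}

Agreement of margins, unlike agreement of moments, survives conditioning on a
coordinate. The following lemma is immediate from the almost sure uniqueness of
regular conditional distributions, applied to each of the finitely many sets $J$.

\begin{lemma}\label{lem:condition}
Let $X\sim_{k+1}Z$ and fix a coordinate $j$. For almost every $t$ under the law
of $Z_j$, we have $(X\mid X_j=t)\sim_k(Z\mid Z_j=t)$.
\end{lemma}

For a smooth function $f$ on $\R^d$, a point $x$ and $h>0$, put
\[
\|f\|_{x,h}=\sum_{\alpha}\frac{h^{|\alpha|}}{\alpha!}\,|\partial^\alpha f(x)|,
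\]
where the sum is over all multi-indices. By the Leibniz rule,
$\|fg\|_{x,h}\le\|f\|_{x,h}\|g\|_{x,h}$.

\begin{lemma}\label{lem:reciprocal}
Let $N\ge0$ be smooth and $g=1/(1+N)$. If $\|N-N(x)\|_{x,h}\le\{1+N(x)\}/2$,
then $\|g\|_{x,h}\le2g(x)$.
\end{lemma}

Indeed, $g=g(x)\sum_{i\ge0}\{-g(x)(N-N(x))\}^i$ as formal Taylor series at $x$,
and the $i$th power has norm at most $2^{-i}$.

\section{Anti-concentration inequalities for locally Gaussian copulas}
\label{sec:local}

\begin{definition}
Let $\Sigma$ be a $d\times d$ correlation matrix and let $C_\Sigma$ be the
copula of $\cN(0,\Sigma)$. Write $\cC_k(\Sigma)$ for the set of $d$-dimensional
copulas whose margins of dimension at most $k$ agree with those of $C_\Sigma$.
\end{definition}

Thus $\cC_1(\Sigma)$ contains every copula and $\cC_d(\Sigma)=\{C_\Sigma\}$.
The intermediate classes contain laws that are far from Gaussian.

\begin{example}[A singular copula]
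Let $\Theta$ be uniform on $[0,1]^k$ and let $U_j$ be the fractional part of
$\sum_{i=1}^k j^{i-1}\Theta_i$, for $j\in[d]$. A nonsingular integer matrix
preserves the uniform law on the torus, so any $k$ of the $U_j$ are independent
and uniform. The copula of $U$ lies in $\cC_k(I)$ and is carried by a
$k$-dimensional set.
\end{example}

\begin{theorem}\label{thm:local}
There is a universal constant $K$ with the following property. Let
$\eta\in(0,1)$ and
\begin{equation}\label{eq:k}
k\ge K(\log d)^{14}\{\log(e/\eta)\}^{6}.
\end{equation}
Then for every correlation matrix $\Sigma$, every $C\in\cC_k(\Sigma)$ and all
$u,v\in[0,1]^d$,
\begin{equation}\label{eq:local}
\bigl|\{C(u)-C(v)\}-\{C_\Sigma(u)-C_\Sigma(v)\}\bigr|\le\eta\,|u-v|_1 .
\end{equation}
In particular, $\sup_u|C(u)-C_\Sigma(u)|\le\eta$.
\end{theorem}

Since the theorem concerns copulas, it applies with arbitrary univariate
margins, which need not be equal or continuous.

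\begin{corollary}\label{cor:max}
Assume \eqref{eq:k}. Let $X$ have a copula in $\cC_k(\Sigma)$, and let $Y$ have
copula $C_\Sigma$ and the same univariate margins as $X$. For every Borel set
$A\subseteq\R$,
\[
\Bigl|\P\Bigl(\max_{j\in[d]}X_j\in A\Bigr)
-\P\Bigl(\max_{j\in[d]}Y_j\in A\Bigr)\Bigr|
\le\eta\sum_{j=1}^d\P(X_j\in A).
\]
\end{corollary}

For $A=(x,x+\varepsilon]$ this is \eqref{eq:local} with
$u_j=\P(X_j\le x+\varepsilon)$ and $v_j=\P(X_j\le x)$. The general case follows
by a monotone class argument. The logarithmic dependence on $\eta$ in
\eqref{eq:k} is essential here, because the sum has $d$ terms. It lets us take
$\eta=d^{-2}$ as soon as $k\ge K(\log d)^{20}$.

\begin{example}[Nazarov's inequality]\label{ex:nazarov}
Suppose that every subvector of $X$ of length at most $k$ is Gaussian, where
$k\ge K(\log d)^{20}$, and that $\Var X_j\ge\sigma^2>0$ for each $j$. By
\eqref{eq:nazarov} and \eqref{eq:local}, for all $x\in\R^d$ and
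$\varepsilon\ge0$,
\[
\P(X\le x+\varepsilon)-\P(X\le x)
\le\frac{\varepsilon}{\sigma}\Bigl(\sqrt{2\log d}+2+\frac1d\Bigr).
\]
\end{example}

\begin{example}[Common marginal law]
Let $X$ have a copula in $\cC_k(\Sigma)$, where $k\ge K(\log d)^{20}$, and
common marginal distribution function $F$. Then
\[
\P\Bigl(x<\max_{j\in[d]}X_j\le x+\varepsilon\Bigr)
\le\Bigl(1+\frac1d\Bigr)\{F(x+\varepsilon)-F(x)\}
\min\Bigl\{\frac1{1-F(x)},\,d\Bigr\}.
\]
For the copula $C_\Sigma$, this holds without the factor $1+1/d$ by Theorem~2
and Lemma~2 of \citet{cmu2025}. Corollary~\ref{cor:max} transfers it to $X$,
with no convexity assumption on the copula of $X$.
\end{example}

\begin{example}[Order statistics]
By inclusion--exclusion, the probability that fewer than $r$ coordinates exceed
$x$ is a signed sum of at most $(2d)^r$ values $C(u)$, each with
$u_j\in\{\P(X_j\le x),1\}$. Hence Corollary~\ref{cor:max} also holds for the
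$r$th largest coordinate, with $\eta=d^{-2}$, when $k\ge Kr^6(\log d)^{20}$.
\end{example}

The next result shows that margins of sub-logarithmic dimension give almost no
improvement over univariate margins.

\begin{theorem}\label{thm:lower}
Let $d=2^n$ and $k\in[n]$. There is a standardized Gaussian vector $Z$ in $\R^d$
such that, for every sufficiently small $\varepsilon>0$, some $X\sim_kZ$
satisfies
\[
\P\Bigl(0<\max_{j\in[d]}X_j\le\varepsilon\Bigr)
\ge\frac{d\varepsilon}{40}\Bigl(\frac{k}{en}\Bigr)^{k}.
\]
\end{theorem}

The right-hand side is $d^{1-o(1)}\varepsilon$ when $k=o(\log d)$, and it is at
least $\varepsilon\sqrt d/40$ when $k\le(\log_2d)/10$. The least $k$ for which
the conclusion of Example~\ref{ex:nazarov} always holds therefore lies between
constant multiples of $\log d$ and $(\log d)^{20}$.

\subsection{Overview of proof strategy}

Let $X\sim_kZ$ with $Z$ Gaussian. We first compare $X$ and $Z$ on functions
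$g=1/(1+N)$, where $N\ge0$ is a sum of functions of single coordinates. These
are relatives of the smooth maximum used by \citet{cck2013}. For any polynomial
$q$,
\begin{equation}\label{eq:certificate}
|g-q|\le|1-(1+N)q|.
\end{equation}
The mean square of the right-hand side depends only on low-dimensional margins,
so a very good approximation of $g$ under the law of $Z$ remains good under the
law of $X$. This is a smooth analogue of the construction of \citet{bazzi2009}
and \citet{razborov2009}. It handles the orthant $\{x\le b\}$ apart from a thin
boundary layer (Lemma~\ref{lem:corner}).

We cannot discard that layer, since its probability is only polynomially small
in $1/k$. Instead we cut it into slices on which one coordinate is fixed, and
repeat the argument on each slice using Lemma~\ref{lem:condition}. The
difficulty is that a slice may lie entirely within its own boundary layer.
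Lemma~\ref{lem:layer} shows that this happens only if some single constraint is
nearly tight on average. Conditioning on that coordinate then typically
increases the probability of the slice by a constant factor. In either case, the
expected $(1-1/\log d)$th power of the remaining probability contracts, which
gives geometric convergence.

\section{Gaussian approximation under cumulant bounds}\label{sec:cumulants}

Write $\kappa(Y_1,\dots,Y_j)$ for the joint cumulant of $j$ random variables,
and $\kappa_j(Y)=\kappa(Y,\dots,Y)$. For a standardized vector $X$ in $\R^d$
with covariance matrix $\Sigma$, let $Z\sim\cN(0,\Sigma)$ and define
\[
\varrho(X)=\sup_{A\text{ a rectangle}}|\P(X\in A)-\P(Z\in A)|.
\]

\begin{theorem}\label{thm:cumulants}
Let $k\ge3$ and let $X$ be a standardized vector in $\R^d$ with finite moments
of order $k$. Suppose that
\begin{equation}\label{eq:cumulants}
|\kappa(X_{i_1},\dots,X_{i_j})|\le k^{-3j}
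\qquad\text{for all }3\le j\le k\text{ and }i_1,\dots,i_j\in[d].
\end{equation}
Then
\[
\varrho(X)\le\frac{K\{\log(dk)\}^{3/2}}{k^{1/10}}.
\]
\end{theorem}

Condition \eqref{eq:cumulants} again involves only $k$-dimensional margins, and
$\Sigma$ is unrestricted. The main point is its tolerance. When $k$ is a power
of $\log d$, every one of the $d^3$ third cumulants may be as large as an
inverse power of $\log d$. This is their size for a normalized sum of
poly-logarithmically many terms. Arguments based on sandwiching polynomials
multiply errors in moments by the sum of the absolute values of the
coefficients, which may be exponential in the degree
\citep[Section~5.2]{ksv2026}, and so do not give such a tolerance.

Theorem~\ref{thm:cumulants} yields a high-dimensional version of the
Cram\'er--Wold device. Its hypothesis is the Statulevi\v{c}ius condition
\citep[condition $(\mathcal S_\gamma)$]{doring2022} for univariate projections.

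\begin{corollary}\label{cor:stat}
Let $X$ be a standardized vector in $\R^d$ with finite moments of all orders.
Let $\gamma\ge0$ and $\Delta\ge1$, and suppose that
\[
|\kappa_j(\langle\xi,X\rangle)|\le\frac{(j!)^{1+\gamma}}{\Delta^{j-2}}
\qquad\text{for all }j\ge3\text{ and }|\xi|_1\le1 .
\]
Then $\varrho(X)\le K\{\log(d\Delta)\}^{3/2}\Delta^{-1/(120+30\gamma)}$.
\end{corollary}

So a univariate cumulant bound that is uniform over linear combinations gives a
central limit theorem for exponentially many statistics at once, with $\log d$ a
small power of $\Delta$. \citet{doring2022} survey univariate bounds for
U-statistics, point processes, random graphs and random matrices. For sums of
independent vectors our rate is much weaker than that of \citet{cckk2026}. What
is gained is that no independence is required.

\subsection{Overview of proof strategy}

The expectation of a polynomial of $X$ is given exactly by a finite
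Gram--Charlier expansion around $Z$. The expansion has small correction terms
when applied to $g$ or to its Ornstein--Uhlenbeck smoothing $T_\sigma g$. To use
\eqref{eq:certificate}, we must replace $T_\sigma g$ by a polynomial, and
truncating its Hermite series loses control of the correction terms.

We treat $\sigma$ as a complex variable. For real $\sigma$, the corrections are
small because the cumulants are small. For complex $\sigma$, they satisfy a
weaker bound, free of powers of $d$, because their coefficients are moments of
an actual random vector. Interpolating between the two bounds controls the
expansion on a lens-shaped domain. We then truncate the power series in a
conformal coordinate for that domain, as in the interpolation method of
\citet{barvinok2016}.

\section{Application to high-dimensional statistical inference}
\label{sec:application}

Consider a sample of fixed size $n$ from a population of $M$ units, with
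inclusion indicators $I_1,\dots,I_M$. The design is \emph{strongly Rayleigh} if
$\E\prod_iz_i^{I_i}\ne0$ whenever every $z_i$ has positive imaginary part. This
class contains simple random sampling, conditional Poisson sampling and
determinantal sampling with a projection kernel \citep{bbl2009}, as well as
Sampford sampling \citep{branden2012}. After rescaling, the Horvitz--Thompson
estimators of $d$ population totals have the form
\[
S_j=\sum_{i=1}^Mc_{ij}I_i,\qquad|c_{ij}|\le1,\qquad j\in[d].
\]

\begin{example}[Strongly Rayleigh designs]\label{ex:survey}
Suppose that the design is strongly Rayleigh and that $\Var S_j\ge vn$ for all
$j$, where $v\in(0,1]$. Then $X_j=(S_j-\E S_j)/\sqrt{\Var S_j}$ satisfies
\[
\varrho(X)\le K\{\log(dn)\}^{3/2}(v^3n)^{-1/240}.
\]
\end{example}

Let $q_\alpha$ be the $(1-\alpha)$-quantile of $|Z|_\infty$, computed from the
design covariance. The intervals $S_j\pm q_\alpha\sqrt{\Var S_j}$ then cover all
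$d$ totals with probability within $\varrho(X)$ of $1-\alpha$. For fixed $v$,
the error vanishes even when $\log d$ grows as a small power of $n$. The bound
does not depend on the population size, and no decay of correlations between
units is assumed.

\section{Proofs}\label{sec:proofs}

\subsection{Theorem~\ref{thm:local}}

If $d<8$, then \eqref{eq:k} forces $k\ge d$ for large $K$ and there is nothing
to prove. So let $d\ge8$ and put $L=\log d>2$. All random vectors $X$ and $Z$ in
this subsection have some dimension $m\le d$. When $Z$ is standardized and
Gaussian, we write $Z_j=\langle a_j,G\rangle$, where $G\sim\cN(0,I_n)$ and the
unit vectors $a_j$ span $\R^n$. Then $G$ is a linear function of $Z$.

\begin{lemma}[Random corner]\label{lem:corner}
Let $Z$ be standardized and Gaussian, $b\in\R^m$ and $\delta,\zeta\in(0,1)$.
Suppose $X\sim_kZ$ with $k\ge K_1\delta^{-2}\{\log(d/\zeta)\}^4$. There is a
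random vector $B$, independent of $X$ and $Z$, such that $b-\delta\le B\le b$
and $|\P(X\le B)-\P(Z\le B)|\le\zeta$.
\end{lemma}

\begin{proof}
Put $M=8d/\zeta$ and $\beta=(2/\delta)\log M$, and define
\[
\psi_j(t)=\frac1{M^{-1}+e^{-\beta(t-b_j+\delta/2)}},\qquad
N(x)=\sum_{j=1}^m\psi_j(x_j),\qquad g=\frac1{1+N}.
\]
Each $\psi_j$ is increasing with values in $(0,M)$, and
$\psi_j(b_j-\delta)\le1/M$ and $\psi_j(b_j)=M/2$. If $E_0,\dots,E_m$ are
independent standard exponential variables, then
\[
\P\{\psi_j(x_j)\le E_j/E_0\text{ for all }j\}=\E e^{-E_0N(x)}=g(x).
\]
Since $\P(E_j/E_0>t)=1/(1+t)$, all of the ratios lie in $[1/M,M/2]$ except with
probability at most $3d/M=3\zeta/8$. When they do, set
$B_j=\psi_j^{-1}(E_j/E_0)$, and otherwise set $B=b$. Then
$|\P(x\le B)-g(x)|\le3\zeta/8$ for every $x$. It remains to prove that
$|\E g(X)-\E g(Z)|\le\zeta/4$.

For real $t$ and complex $z$ with $|z-t|\le1/\beta$, we have
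$\Re e^{-\beta(z-t)}\ge e^{-1}\cos1>1/6$, so $|\psi_j(z)|\le6\psi_j(t)$. With
$h=1/(13\beta)$, Cauchy's estimates give
$\|N-N(x)\|_{x,h}\le6N(x)\sum_{i\ge1}13^{-i}=N(x)/2$. By
Lemma~\ref{lem:reciprocal}, for every $r\ge1$,
\[
\sum_{j_1,\dots,j_r}|\partial_{j_1}\cdots\partial_{j_r}g(x)|\le2\,r!\,h^{-r}.
\]
Regard $g(Z)$ as a function of $G$. The tensors
$a_{j_1}\otimes\dots\otimes a_{j_r}$ have unit Hilbert--Schmidt norm, so the
$r$th derivative of this function has Hilbert--Schmidt norm at most
$2\,r!\,h^{-r}$. If $g(Z)=\sum_ig_i(Z)$ is the Hermite expansion, with $g_i$ a
polynomial of degree $i$, it follows that
\[
\sum_{i\ge r}i(i-1)\cdots(i-r+1)\,\|g_i(Z)\|_2^2\le4(r!)^2h^{-2r}.
\]
Take $r=\lceil\log\{8(1+dM)/\zeta\}\rceil$, $s=\lceil2e^2r^2/h^2\rceil$ and
$q=\sum_{i\le s}g_i$. The falling factorial is at least $(s/2)^r$ for $i>s$, so
$\|(g-q)(Z)\|_2\le2e^{-r}$.

For large $K_1$ we have $2s+2\le k$. Both $q$ and $\{1-(1+N)q\}^2$ are then
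finite sums of integrable functions of at most $k$ coordinates, and so have the
same expectations under $X$ and $Z$. Since also $\E q(Z)=\E g(Z)$,
inequality \eqref{eq:certificate} gives
\begin{align*}
|\E g(X)-\E g(Z)|=|\E(g-q)(X)|
&\le\|\{1-(1+N)q\}(X)\|_2\\
&=\|\{(1+N)(g-q)\}(Z)\|_2\le2(1+dM)e^{-r}\le\zeta/4.\qedhere
\end{align*}
\end{proof}

The next lemma bounds a boundary layer relative to the probability of the
orthant, which may be very small.

\begin{lemma}[Boundary layer]\label{lem:layer}
Let $Z$ be standardized and Gaussian, and let $H\ge1$. Suppose that
$\P(Z\le b)\ge e^{-H}$ and that $\E[b_j-Z_j\mid Z\le b]\ge1/256$ for every $j$.
Then, for all $\delta\ge0$,
\[
\P(Z\le b-\delta)\ge(1-K_2\delta HL^4)\,\P(Z\le b).
\]
\end{lemma}

\begin{proof}
Let $Q_t=\{y\in\R^n:\langle a_j,y\rangle\le b_j-t\text{ for all }j\}$ and
$p_t=\P(G\in Q_t)$. Put $\tau=1/(12L)$ and $s=\tau/256$. We show that $G$ is not
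far from $Q_s$, and deduce that $p_{s/2}$ is not too small.

\emph{Step 1: distance to $Q_s$.}
The inequality of \citet{talagrand1996} states that any law $\nu$ can be coupled
with $G$ at mean squared distance at most $2\KL(\nu\,\|\,\cN(0,I_n))$. Hence
there is a vector $Y$, distributed as $G$ conditioned on $Q_0$, with
$\E|G-Y|^2\le2H$. Its mean $v$ satisfies $|v|^2\le2H$, and $v\in Q_{1/256}$ by
assumption. Thus $Y'=(1-\tau)Y+\tau v$ lies in $Q_s$.

Let $\Pi$ be the nearest-point projection onto $Q_s$, and write
\[
D=G-\Pi G,\qquad u^2=\E|D|^2,\qquad w=\E\langle D,G\rangle .
\]
Since $\langle D,\Pi G-Y'\rangle\ge0$, we have
$|D|^2\le(1-\tau)\langle D,G-Y\rangle-\tau\langle D,v\rangle
+\tau\langle D,G\rangle$. Taking expectations,
\begin{equation}\label{eq:u}
u^2\le u\sqrt{2H}+\tau w .
\end{equation}

To bound $w$, let $J$ be the set of constraints that are active at $\Pi G$. Let
$P_J$ be the orthogonal projection onto the span of $\{a_j:j\in J\}$, and let
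$R$ be its rank. The vector $D$ lies in this span, and $P_J\Pi G$ is determined
by $J$. So on each set where $J$ is constant, the Lipschitz map $G\mapsto D$
equals $P_JG$ plus a constant, and its divergence is $R$ almost everywhere.
Gaussian integration by parts gives $w=\E R$, as in the degrees of freedom
formula of \citet{meyer2000}.

At most $d^r/r!$ subspaces of dimension $r$ are spanned by the $a_j$, and
$\E e^{|PG|^2/4}=2^{r/2}$ for a fixed projection $P$ of rank $r$. Therefore
\[
\E\exp\bigl\{|P_JG|^2/4-R\log(\sqrt2\,d)\bigr\}\le\sum_{r\ge0}\frac1{r!}=e,
\]
and Jensen's inequality gives $\E|P_JG|^2\le4+6Lw$. As
$\langle D,G\rangle\le|D|\,|P_JG|$, we obtain $w^2\le u^2(4+6Lw)$, and so
$w\le6Lu^2+2u$. Substituting in \eqref{eq:u} gives
$u^2/2\le u(\sqrt{2H}+1/6)$. Hence $u^2\le16H$.

\emph{Step 2: from distance to probability.}
Let $G'$ be an independent copy of $G$, put $\sigma^2=s^2/(32L)$, and define
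\[
W=\sqrt{1-\sigma^2}\,G+\sigma(G'-D/\sigma).
\]
The relative entropy of $(G,G'-D/\sigma)$ with respect to $(G,G')$ is
$u^2/(2\sigma^2)$. By data processing, that of $W$ with respect to $G$ is at
most $8H/\sigma^2$. Also $W-\Pi G=(\sqrt{1-\sigma^2}-1)G+\sigma G'$ is centered
Gaussian with covariance at most $2\sigma^2I_n$. Thus
\[
\P(W\notin Q_{s/2})\le d\exp\{-s^2/(16\sigma^2)\}=1/d\le1/2 .
\]
Data processing for the event $Q_{s/2}$ now gives
$\frac12\log(1/p_{s/2})\le8H/\sigma^2+\log2\le KHL^3$.

Finally, $t\mapsto\log p_t$ is concave, because Gaussian measures are
log-concave \citep{prekopa1973}. For $\delta\le s/2$ this yields
$\log p_\delta\ge\log p_0+(2\delta/s)\log p_{s/2}\ge\log p_0-K\delta HL^4$,
which implies the claim. For $\delta>s/2$ the claim is trivial if $K_2$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
It suffices to take $\eta\le1/11$ and prove \eqref{eq:local} with $11\eta$ in
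place of $\eta$. We may assume $K_2\ge1$. Put
\[
\theta=\frac1L<\frac12,\qquad H=L\log\frac1\eta,\qquad
\delta=\frac1{36K_2HL^4},\qquad\zeta=\eta e^{-H}.
\]
Since $\log(d/\zeta)\le3H$, Lemma~\ref{lem:corner} applies with these values
whenever $k\ge k_0$, for some positive integer $k_0\le KH^6L^8$.

Let $A_k$ be the least number $A\ge0$ such that
\begin{equation}\label{eq:deficit}
p-\P(X\le b)\le A\,p^{1-\theta},\qquad\text{where }p=\P(Z\le b),
\end{equation}
for all $m\le d$, all $b\in\R^m$, all Gaussian $Z$ in $\R^m$ (not necessarily
standardized) and all $X\sim_kZ$. Clearly $A_k\le1$, and $A_k$ is non-increasing
in $k$. We claim that
\begin{equation}\label{eq:recursion}
A_{k+1}\le\max\{4^{-\theta}A_k,\ A_k/2+\eta\}\qquad\text{for }k\ge k_0 .
\end{equation}

Let $X\sim_{k+1}Z$. If $p<e^{-H}$, then $p\le\eta p^{1-\theta}$ and
\eqref{eq:deficit} holds with $A=\eta$. So assume $p\ge e^{-H}$. Any constant
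coordinate then satisfies its constraint and can be deleted. If no coordinates
remain, both probabilities equal one. Otherwise we may take $Z$ to be
standardized. There are two cases.

\emph{Case 1: $\E[b_j-Z_j\mid Z\le b]<1/256$ for some $j$.}
Let $V=\P(Z\le b\mid Z_j)/p$, so that $\E V=1$. The event
$E=\{b_j-1/16\le Z_j\le b_j\}$ has $\P(E)\le1/16$, and Markov's inequality gives
$\E[V\I_{E^c}]=\P(E^c\mid Z\le b)\le1/16$. Applying the Cauchy--Schwarz
inequality on $E$ and on $E^c$, we get $\E\sqrt V\le1/4+1/4$. By H\"older's
inequality,
\[
\E V^{1-\theta}\le(\E V)^{1-2\theta}(\E\sqrt V)^{2\theta}\le4^{-\theta}.
\]
Condition on the $j$th coordinate. Lemma~\ref{lem:condition} and the definition
of $A_k$ give
\[
p-\P(X\le b)\le A_k\,\E(pV)^{1-\theta}\le4^{-\theta}A_k\,p^{1-\theta}.
\]

\emph{Case 2: there is no such $j$.}
Take $B$ from Lemma~\ref{lem:corner}. Since $B\ge b-\delta$,
Lemma~\ref{lem:layer} gives $p-\P(Z\le B)\le p/36$. Write
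$B^j=(B_1,\dots,B_{j-1},b_j,\dots,b_m)$. Splitting according to the first
coordinate that exceeds $B$,
\[
\P(X\le b)=\P(X\le B)
+\sum_{j=1}^m\E\int_{B_j}^{b_j}\P(X\le B^j\mid X_j=t,B)\,\phi(t)\dd t,
\]
and the same identity holds for $Z$. The sum, expectation and integral together
define a measure $\nu$ on triples $(j,B,t)$, with total mass at most $d$. The
function $\pi(j,B,t)=\P(Z\le B^j\mid Z_j=t,B)$ satisfies
$\int\pi\dd\nu\le p/36$. Subtract the two identities, and use
Lemmas~\ref{lem:condition} and~\ref{lem:corner} and then H\"older's inequality:
\[
p-\P(X\le b)\le\zeta+A_k\int\pi^{1-\theta}\dd\nu
\le\zeta+A_k\,d^{\theta}(p/36)^{1-\theta}\le(\eta+A_k/2)\,p^{1-\theta}.
\]
The last step uses $\zeta\le\eta p$, $d^\theta=e$ and $36^{1-\theta}\ge6$. This
proves \eqref{eq:recursion}.

Since $A_k/2+\eta\le\max\{3A_k/4,4\eta\}$, we have
$A_{k+1}\le\max\{e^{-\theta/2}A_k,4\eta\}$ for $k\ge k_0$. Hence
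$A_{k_1}\le4\eta$ for $k_1=k_0+\lceil2H\rceil$. This gives the lower bound
$\P(X\le b)\ge\P(Z\le b)-4\eta$ whenever $X\sim_{k_1}Z$.

For the upper bound, let $X\sim_{k_1+1}Z$ and write
\[
1-\P(X\le b)=\sum_{j=1}^m
\E\bigl[\I\{X_j>b_j\}\,\P(X_i\le b_i\text{ for all }i<j\mid X_j)\bigr].
\]
Apply \eqref{eq:deficit} to each conditional probability, and use H\"older's
inequality as in Case~2. The sum falls short of the corresponding sum for $Z$ by
at most $d^\theta A_{k_1}\le11\eta$. Thus
\begin{equation}\label{eq:sup}
|\P(X\le b)-\P(Z\le b)|\le11\eta\qquad\text{whenever }X\sim_{k_1+1}Z .
\end{equation}

Now let $C\in\cC_k(\Sigma)$ with $k\ge k_1+2$, which \eqref{eq:k} ensures. Take
$U\sim C$, $X_j=\Phi^{-1}(U_j)$ and $Z\sim\cN(0,\Sigma)$. If $u,v\in(0,1)^d$
differ only in coordinate $j$, then
\[
C(u)-C(v)=\int_{v_j}^{u_j}
\P\bigl\{X_i\le\Phi^{-1}(u_i)\text{ for all }i\ne j\bigm|X_j=\Phi^{-1}(t)\bigr\}
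\dd t,
\]
and likewise for $C_\Sigma$ and $Z$. By Lemma~\ref{lem:condition} and
\eqref{eq:sup}, the integrands differ by at most $11\eta$ almost everywhere.
Changing one coordinate at a time, and using continuity at the boundary, proves
\eqref{eq:local}. The final assertion follows on taking $v=(0,u_2,\dots,u_d)$.
\end{proof}

\subsection{Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The laws on $\{-1,1\}^n$ with uniform $k$-dimensional margins are the
nonnegative solutions of $\sum_{i\le k}\binom ni\le(en/k)^k$ linear equations.
An extreme solution has at most that many atoms. After reflecting coordinates,
we obtain such a law $\pi$ with $\pi(-1,\dots,-1)\ge\{k/(en)\}^k$.

Attach independent standard normal variables $\xi_v$ to the vertices of a binary
tree of depth $n$, and identify its leaves with $[d]$. Write $|v|$ for the depth
of $v$, and $u\preceq v$ if $u$ is $v$ or an ancestor of $v$. For
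$\tau\in(0,1)$, put
\[
S_v=\sum_{u\preceq v}\tau^{|u|}\xi_u,\qquad s^2=\sum_{l=0}^n\tau^{2l},\qquad
Z_j=S_j/s\quad(j\in[d]).
\]
For a leaf $j$ and $l\in[n]$, let $j_l$ be the sibling of the vertex at depth
$l$ on the path to $j$. Set $V^j_l=(S_{j_l}-S_j)/(\sqrt2\,\tau^l)$. Let $R^j$
collect the variables $\xi_u$ at strict descendants of $j_1,\dots,j_n$. Then
$R^j$ is independent of $(Z_j,V^j)$. Each leaf $i\ne j$ satisfies $j_l\preceq i$
for exactly one $l$, and
\begin{equation}\label{eq:tree}
s(Z_i-Z_j)=\sqrt2\,\tau^lV^j_l+\sum_{j_l\prec u\preceq i}\tau^{|u|}\xi_u .
\end{equation}

Choose $M\ge1$ so that $\P(|R^j|_\infty\le M)\ge1/2$ and the set
$Q=\{v\in\R^n:1/M\le|v_l|\le M\text{ for all }l\}$ has standard Gaussian measure
at least $1/2$. As $\tau\to0$, the covariance matrix of $(Z_j,V^j)$, which does
not depend on $j$, tends to the identity. Fix $\tau\le1/(4M^2)$ so small that
its density $f$ satisfies $f\ge f_0/2$ on $[0,1]\times Q$, where $f_0$ is the
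standard Gaussian density on $\R^{n+1}$.

Let $\varepsilon\le\tau^n/(sM)$ and
$E_j=\{0<Z_j\le\varepsilon,\ V^j\in Q,\ |R^j|_\infty\le M\}$. On $E_j$, the last
sum in \eqref{eq:tree} is at most $\tau^l/(3M)$ in absolute value. So $Z_i-Z_j$
has the sign of $V^j_l$ and exceeds $\varepsilon$ in absolute value. In
particular, the events $E_j$ are disjoint. Define
\[
H_j=\I_{E_j}\,\frac{f_0(Z_j,V^j)}{2f(Z_j,V^j)}\,\bigl\{2^n\pi(\sgn V^j)-1\bigr\},
\]
so that $1+\sum_jH_j\ge0$.

Let $F$ be a bounded measurable function of at most $k$ coordinates of $Z$. By
\eqref{eq:tree}, it is a function of $Z_j$, $R^j$ and at most $k$ coordinates of
$V^j$. In $\E[H_jF]$, the factor $f_0/f$ replaces the law of $(Z_j,V^j)$ by the
standard Gaussian law. Under that law the signs of $V^j$ are uniform and
independent of their magnitudes, of $Z_j$ and of $R^j$. Since $\pi$ has uniform
$k$-dimensional margins, $\E[H_jF]=0$.

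Thus $1+\sum_jH_j$ is a probability density. Let $X$ have the law of $Z$ under
this change of measure, so that $X\sim_kZ$. On $E_j\cap\{V^j<0\}$, the maximum
is attained at $j$ and lies in $(0,\varepsilon]$, and
$1+H_j\ge2^n\pi(-1,\dots,-1)f_0/(2f)$. Summing over $j$,
\[
\P\Bigl(0<\max_{j\in[d]}X_j\le\varepsilon\Bigr)
\ge d\cdot\frac{\pi(-1,\dots,-1)}2\cdot\varepsilon\phi(1)\cdot\frac12\cdot\frac12
\ge\frac{d\varepsilon}{40}\Bigl(\frac k{en}\Bigr)^k.\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:cumulants}}

We begin with some reductions. By passing to $(X,-X)$ and taking monotone
limits, it suffices to treat orthants $\{x\le t\}$. We may assume that $\Sigma$
is invertible. Indeed, \eqref{eq:cumulants} is inherited by
$\sqrt{1-u}\,X+\sqrt u\,G$ for an independent $G\sim\cN(0,I_d)$. As $u\to0$, the
conclusion passes to the limit at continuity points of the distribution function
of $X$, and then everywhere by right-continuity. We may also assume that $k$ is
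even. Put
\[
\ell=\log(dk),\qquad\beta=k^{1/10},\qquad h=\frac1{10\beta},\qquad
\rho=1-\beta^{-4}.
\]
Finally, we may assume that
\begin{equation}\label{eq:small}
\ell^{3/2}\le c\beta
\end{equation}
for a small universal constant $c$, since otherwise the theorem is trivial. In
particular, $\ell\le\beta$, and $k$ exceeds any prescribed universal constant.

Let $Z'$ be a copy of $Z$, with $X$, $Z$ and $Z'$ independent. Put $W=X+\ii Z'$
and $m_\alpha=\E W^\alpha$. For smooth $f$ whose derivatives grow at most
polynomially, define
\[
\cE_j(f)=\sum_{|\alpha|=j}\frac{m_\alpha}{\alpha!}\,\E\,\partial^\alpha f(Z),
\qquad\cE(f)=\sum_{j=0}^k\cE_j(f).
\]

\begin{lemma}\label{lem:expansion}
For polynomials $P$ of degree at most $k$, we have $\cE(P)=\E P(X)$. Further,
\begin{equation}\label{eq:real}
|\cE_j(f)|\le(k^{-2}/h)^j\,\E\|f\|_{Z,h},\qquad
|\cE(f)-\E f(Z)|\le k^{-1}\,\E\|f\|_{Z,h}.
\end{equation}
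Finally, $\|X_i\|_r\le2\sqrt r$ for even $r\le k$, and
$\E|W|_\infty^j\le(9\sqrt k)^j$ for $j\le k$.
\end{lemma}

\begin{proof}
Since $\E(Z+\ii Z')^\alpha=0$ for $\alpha\ne0$, we have $\E P(X)=\E P(Z+W)$.
Taylor expansion around $Z$ gives the first claim.

The joint cumulants of $W$ of orders one and two vanish, and the higher ones
equal those of $X$. The moment $m_\alpha$ is a sum of products of these
cumulants over at most $k^{|\alpha|}$ set partitions. So $m_\alpha$ is real, and
$|m_\alpha|\le k^{-2|\alpha|}$ by \eqref{eq:cumulants}. As $k^{-2}/h\le1/k$,
this gives \eqref{eq:real}.

For even $r\le k$, we have $\E X_i^r=\cE(x_i^r)\le\E(|Z_i|+1)^r\le(2\sqrt r)^r$.
Hence $\E|W|_\infty^k\le d(3\sqrt k)^k\le(9\sqrt k)^k$, because $k\ge\log d$.
\end{proof}

Let $L^r$ denote the complex Lebesgue space for the law of $Z$. For $f\in L^2$
with Hermite expansion $\sum_if_i$, and complex $|\sigma|\le1$, put
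$T_\sigma f=\sum_i\sigma^if_i$. For real $\sigma$ we use the version given by
Mehler's formula, $T_\sigma f(x)=\E f(\sigma x+\sqrt{1-\sigma^2}\,Z')$. If $f$
and its derivatives are bounded, then
\begin{equation}\label{eq:commute}
\sigma^{|\alpha|}T_\sigma\partial^\alpha f=\sum_i\sigma^i\,\partial^\alpha f_i,
\end{equation}
and for real $\sigma$ this equals $\partial^\alpha T_\sigma f$. The next lemma
is the main step.

\begin{lemma}\label{lem:summation}
There is a linear map $S$ from real functions in $L^2$ to real polynomials of
degree less than $k/4$, with $S1=1$, such that the following holds. Let $f$ and
$\tilde f$ be smooth, with $\|f\|_{x,h}\le2$ and $\|\tilde f\|_{x,h}\le2$ for
all $x$. Let $P$ be a polynomial of degree at most $k/2$, and put
$\bar P=(\E\|P\|_{Z,h}^3)^{1/3}$. Then
\[
\bigl|\E(P\cdot Sf\cdot S\tilde f)(X)-\cE(P\cdot T_\rho f\cdot T_\rho\tilde f)\bigr|
\le64\,\beta^{16}e^{-\beta^2/8}\,\bar P .
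\]
\end{lemma}

\begin{proof}
\emph{Step 1: analytic continuation.}
On the strip $|\Im\zeta|\le\pi/4$ we have $|\tanh\zeta|\le1$. So
$T_{\tanh\zeta}$ is a family of $L^2$ contractions, holomorphic inside the strip
and strongly continuous up to its boundary. For real $\zeta$, these operators
are also $L^\infty$ contractions. By the interpolation theorem of
\citet{stein1956}, $T_{\tanh\zeta}$ is a contraction on $L^{2/t}$ when
$|\Im\zeta|=t\pi/4$ with $t\in(0,1)$. (This is the argument of
\citealp[Chapter~III]{stein1970}, for analyticity of diffusion semigroups.)
Interpolating once more with $L^2$ shows that it is an $L^3$ contraction for
$|\Im\zeta|<\pi/6$. For a bounded function $F$, the map
$\zeta\mapsto T_{\tanh\zeta}F$ is holomorphic in $L^2$ and bounded in $L^3$ on
this strip, and is therefore holomorphic in $L^3$.

Write $\sigma=\tanh\zeta$ and $\sigma'=\tanh\zeta'$. For $0\le j\le k$, define
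\[
\Gamma_j(\zeta,\zeta')=\sum_{|\alpha+\alpha'+\alpha''|=j}
\frac{m_{\alpha+\alpha'+\alpha''}}{\alpha!\,\alpha'!\,\alpha''!}\,
\sigma^{|\alpha|}\sigma'^{|\alpha'|}\,
\E\bigl(\partial^{\alpha''}P\cdot T_\sigma\partial^\alpha f\cdot
T_{\sigma'}\partial^{\alpha'}\tilde f\bigr)(Z).
\]
By H\"older's inequality, this is holomorphic for
$|\Im\zeta|,|\Im\zeta'|<\pi/6$. By the Leibniz rule, it equals
$\cE_j(P\cdot T_\sigma f\cdot T_{\sigma'}\tilde f)$ for real $\zeta$ and $\zeta'$.

\emph{Step 2: two bounds.}
For real arguments, Mehler's formula gives $\|T_\sigma f\|_{x,h}\le2$, and
similarly for $\tilde f$. So \eqref{eq:real} yields
\begin{equation}\label{eq:M0}
|\Gamma_j|\le4\bar P\,(k^{-2}/h)^j .
\end{equation}
For complex arguments, use
$m_{\alpha+\alpha'+\alpha''}=\E[W^\alpha W^{\alpha'}W^{\alpha''}]$. With
$F^{[a]}=\sum_{|\alpha|=a}W^\alpha\partial^\alpha F/\alpha!$, this gives
\[
\Gamma_j=\sum_{a+a'+a''=j}\sigma^a\sigma'^{a'}\,
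\E\bigl(P^{[a'']}\cdot T_\sigma f^{[a]}\cdot T_{\sigma'}\tilde f^{[a']}\bigr)(Z),
\]
where the operators act with $W$ held fixed. There are at most $3^j$ terms, and
$|F^{[a]}(x)|\le(|W|_\infty/h)^a\|F\|_{x,h}$. Condition on $W$, and apply
H\"older's inequality, the $L^3$ contraction and Lemma~\ref{lem:expansion}. For
$|\Im\zeta|,|\Im\zeta'|<\pi/6$, we obtain
\begin{equation}\label{eq:M1}
|\Gamma_j|\le4\bar P\,(27\sqrt k/h)^j .
\end{equation}

Now fix $\zeta$ and $\zeta'$ with $|\Im\zeta|,|\Im\zeta'|<\pi/8$. The function
$t\mapsto\Gamma_j(\Re\zeta+t\Im\zeta,\ \Re\zeta'+t\Im\zeta')$ is holomorphic on
the strip $0\le\Im t\le4/3$. It satisfies \eqref{eq:M1} on that strip and
\eqref{eq:M0} on the real axis. The three lines theorem at $t=\ii$ gives
\[
|\Gamma_j(\zeta,\zeta')|
\le4\bar P\,\bigl\{k^{-1/2}(27\sqrt k)^{3/4}/h\bigr\}^j
\le4\bar P\,(120\,k^{-1/40})^j\le4\bar P\,2^{-j},
\]
since $k$ is large.

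\emph{Step 3: truncation.}
The function $\frac12\artanh$ maps the unit disc onto the strip
$|\Im\zeta|<\pi/8$. Hence
\[
\Gamma(z,z')=\sum_{j=0}^k
\Gamma_j\bigl(\tfrac12\artanh z,\tfrac12\artanh z'\bigr)
=\sum_{r,r'\ge0}c_{rr'}z^rz'^{r'}
\]
is holomorphic and bounded by $8\bar P$ on the unit bidisc. It follows that
$|c_{rr'}|\le8\bar P$. Put $\varphi(z)=\tanh(\frac12\artanh z)$ and
$z_0=2\rho/(1+\rho^2)$. Then $\varphi(z_0)=\rho$, so
$\Gamma(z_0,z_0)=\cE(P\cdot T_\rho f\cdot T_\rho\tilde f)$. Also
$1-z_0\ge\beta^{-8}/2$.

Expand $T_{\varphi(z)}f=\sum_rz^r\,U_rf$. Because $\varphi(0)=0$, the
coefficient $U_rf$ is a real linear combination of $f_0,\dots,f_r$, and so is a
polynomial of degree at most $r$. By \eqref{eq:commute}, the coefficient of
$z^r$ in $\varphi(z)^{|\alpha|}T_{\varphi(z)}\partial^\alpha f$ is
$\partial^\alpha U_rf$. Therefore
$c_{rr'}=\cE(P\cdot U_rf\cdot U_{r'}\tilde f)$.

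Define $Sf=\sum_{r<k/4}z_0^r\,U_rf$, which satisfies $S1=1$. The polynomial
$P\cdot Sf\cdot S\tilde f$ has degree at most $k$, so Lemma~\ref{lem:expansion}
gives
\[
\E(P\cdot Sf\cdot S\tilde f)(X)=\sum_{r,r'<k/4}c_{rr'}z_0^{r+r'} .
\]
This differs from $\Gamma(z_0,z_0)$ by at most
$16\bar Pz_0^{k/4}/(1-z_0)^2\le64\beta^{16}e^{-\beta^2/8}\bar P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cumulants}]
Let $p$ be the least even integer with $p\ge40\beta\sqrt\ell$, and put
$B=p/\beta$. Markov's inequality with an even exponent in $[\ell,\ell+2)$,
together with Lemma~\ref{lem:expansion}, gives
\begin{equation}\label{eq:tail}
\P(|X|_\infty\ge B/4)\le1/k,\qquad\P(|Z|_\infty\ge B/4)\le1/k .
\end{equation}
For $b\in[-B/2,B/2]^d$, define
\[
y_j=1+\frac{x_j-b_j}B,\qquad N(x)=\sum_{j=1}^dy_j^p,\qquad g=g_b=\frac1{1+N}.
\]
We have $h/B=1/(10p)$. Separating the indices with $|y_j|\ge1/2$ from the rest,
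\[
\|N-N(x)\|_{x,h}=\sum_{j=1}^d\Bigl\{\Bigl(|y_j|+\frac1{10p}\Bigr)^p-|y_j|^p\Bigr\}
\le(e^{1/5}-1)N(x)+d\Bigl(\frac35\Bigr)^p\le\frac{1+N(x)}2 .
\]
Thus $\|1+N\|_{x,h}\le3/\{2g(x)\}$, and $\|g\|_{x,h}\le2g(x)$ by
Lemma~\ref{lem:reciprocal}. In particular, $|\nabla\log g|_1\le1/h$.

We first bound the relative error $R=1-(1+N)T_\rho g$. Put
$Z^*=\rho Z+\sqrt{1-\rho^2}\,Z'$ and $V=|Z-Z^*|_\infty/h$. Then
$e^{-V}\le g(Z^*)/g(Z)\le e^V$, and so
\[
|R(Z)|\le\E[e^V-1\mid Z],\qquad\|R\|_{Z,h}\le1+3\,\E[e^V\mid Z].
\]
The variable $V$ is the largest absolute value of $d$ centered normal variables
with variance $200/\beta^2$. Hence $\|V\|_r\le K\sqrt{r\ell}/\beta$ for $r\ge1$,
and expanding the exponential gives $\|e^V-1\|_2\le K\sqrt\ell/\beta$. By
\eqref{eq:real},
\begin{equation}\label{eq:R}
\cE(R^2)\le\E R(Z)^2+k^{-1}\E\|R\|_{Z,h}^2\le K\ell/\beta^2 .
\end{equation}

Next let $q=Sg$. We apply Lemma~\ref{lem:summation} with
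$f,\tilde f\in\{1,g\}$ and $P\in\{1,\,1+N,\,(1+N)^2\}$. These polynomials have
degree at most $2p\le k/2$. Since $\|y_j(Z)\|_{6p}\le3/2+\sqrt{6p}/B\le k$, they
satisfy
\[
\bar P\le\tfrac94(1+dk^p)^2\le\exp(K\beta\ell^{3/2}).
\]
By \eqref{eq:small}, the error in Lemma~\ref{lem:summation} is at most $1/k$ if
$c$ is small enough. Expanding the square and using \eqref{eq:R},
\[
\E\{1-(1+N)q\}^2(X)\le\cE(R^2)+3/k\le K\ell/\beta^2 .
\]
So $|\E g(X)-\E q(X)|\le K\sqrt\ell/\beta$ by \eqref{eq:certificate}. Also
$|\E q(X)-\cE(T_\rho g)|\le1/k$ by Lemma~\ref{lem:summation}, and
$|\cE(T_\rho g)-\E g(Z)|\le2/k$ by \eqref{eq:real}. Altogether,
\begin{equation}\label{eq:smooth}
|\E g_b(X)-\E g_b(Z)|\le K\sqrt\ell/\beta
\qquad\text{for all }b\in[-B/2,B/2]^d .
\end{equation}

It remains to remove the smoothing. Put $\varepsilon=2\ell/\beta\le B/4$, and
suppose $|x|_\infty<B/4$, so that every $y_j$ is positive. If
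$x\le b-\varepsilon$, then $N(x)\le de^{-\beta\varepsilon}\le1/k$. If
$x_j>b_j+\varepsilon$ for some $j$, then $N(x)\ge e^{\beta\varepsilon/2}\ge k$.
Thus
\[
\I\{x\le b-\varepsilon\}-1/k\le g_b(x)\le\I\{x\le b+\varepsilon\}+1/k .
\]
For $t\in[-B/4,B/4]^d$, take $b=t\pm\varepsilon$ and use \eqref{eq:tail},
\eqref{eq:smooth} and \eqref{eq:nazarov}:
\[
|\P(X\le t)-\P(Z\le t)|
\le\P(Z\le t+2\varepsilon)-\P(Z\le t-2\varepsilon)+\frac{K\sqrt\ell}\beta
\le\frac{K\ell^{3/2}}\beta .
\]
For any other $t$, truncating its coordinates to $[-B/4,B/4]$ changes each
probability by at most $1/k$, by \eqref{eq:tail}.
\end{proof}

\subsection{Corollary~\ref{cor:stat} and Example~\ref{ex:survey}}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
By polarization,
\[
\kappa(X_{i_1},\dots,X_{i_j})=\frac1{2^jj!}\sum_{s\in\{-1,1\}^j}
s_1\cdots s_j\,\kappa_j(s_1X_{i_1}+\dots+s_jX_{i_j}).
\]
For $3\le j\le k$, the absolute value is therefore at most
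$j^j(j!)^\gamma\Delta^{2-j}\le(k^{1+\gamma}\Delta^{-1/3})^j$. So
\eqref{eq:cumulants} holds with $k=\lfloor\Delta^{1/(12+3\gamma)}\rfloor$. If
$k\ge3$, apply Theorem~\ref{thm:cumulants}. Otherwise the claimed bound exceeds
one for large $K$.
\end{proof}

\begin{proof}[Details for Example~\ref{ex:survey}]
If $|\xi|_1\le1$, then $\langle\xi,X\rangle$ equals a constant plus
$(vn)^{-1/2}Y$, where $Y=\sum_ia_iI_i$ and $|a_i|\le1$. The generating
polynomial of the design is homogeneous, so it is also nonzero whenever all of
its arguments have positive real part. For complex $|t|<1$, each $e^{ta_i}$ has
positive real part. Thus $t\mapsto\log\E e^{tY}$ is holomorphic on the unit
disc, vanishes at zero, and has real part at most $n$. By Carath\'eodory's
inequality, its Taylor coefficients are at most $2n$ in modulus. Hence, for
$j\ge3$,
\[
|\kappa_j(\langle\xi,X\rangle)|\le2n\,j!\,(vn)^{-j/2}\le j!/\Delta^{j-2},
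\qquad\text{where }\Delta=\sqrt{v^3n}/2 .
\]
If $\Delta\ge1$, apply Corollary~\ref{cor:stat} with $\gamma=0$. Otherwise the
claim is trivial.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Gaussian margins of poly-logarithmic dimension determine the law of a maximum
closely enough to preserve its anti-concentration at every scale, and margins of
sub-logarithmic dimension do not. Approximate Gaussianity of such margins,
measured by cumulants, already gives a central limit theorem over rectangles.

Several questions remain open. We have located the critical dimension for
Nazarov's inequality only between $\log d$ and $(\log d)^{20}$. The power of
$\Delta$ in Corollary~\ref{cor:stat} is far from the univariate rate
$\Delta^{-1/(1+2\gamma)}$ \citep[Theorem~2.4]{doring2022}, and we do not know
whether that rate holds in high dimensions up to logarithmic factors. Finally,
the recursion behind Theorem~\ref{thm:local} needs only a family of reference
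laws that is closed under conditioning and satisfies analogues of
Lemmas~\ref{lem:corner} and~\ref{lem:layer}, with bounded marginal densities
after standardization. It would be useful to identify non-Gaussian families with
these properties.

\end{document}
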